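# The Depth at Which Graph Neural Networks Stop Generalizing

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) tend to generalize worse as they get deeper, but upper bounds alone cannot say at which depth generalization is lost. We determine this depth for message-passing networks of arbitrary width with non-expansive layers. The governing quantity is *the entropy of a random walk*. Consider any bounded-degree graph whose node features contain a constant number of random bits, with $m$ training nodes that lie away from the test nodes. The worst-case margin gap of $L$-layer networks is essentially the fraction of nodes from which the $L$-step walk spreads over more than $\log m$ nodes. For graph classification, the sample complexity jumps from constant to exponential at the analogous depth. On sparse random graphs no features are needed, and the threshold is $(\log\log m)/\mathfrak h$, where $\mathfrak h$ is the asymptotic entropy of the walk. The entropy of homomorphism counts gives an earlier threshold, which we show is the correct one for unconstrained networks.

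## 1. Introduction

Depth affects GNNs differently from other neural networks: their generalization gap often widens after only a few layers (Cong et al., 2021). Li, Kim and Wang (2024) proposed to explain this through the entropy of homomorphism counts. They start from the optimal-transport margin bound of Chuang et al. (2021) and replace the transport cost by a divergence between counts of pattern trees. Their bound grows with the depth $L$ and with the pattern set $\mathcal F$.

This leaves the main question open. A growing upper bound does not show that the gap grows. There is even reason to expect the opposite, since repeated averaging smooths node representations and smooth functions should generalize well. One would like a graph parameter that determines the gap from both sides.

We find such a parameter. An $L$-layer network at a node $v$ reads the whole ball of radius $L$, and the entropy of homomorphism measures the volume of this ball. If the layers are non-expansive, what matters is the much smaller set on which the $L$-step random walk from $v$ is concentrated. Generalization from $m$ samples fails when this set exceeds about $\log m$ nodes.

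The paper makes three contributions.

- **Averaging does not erase random features.** On any bounded-degree graph, non-expansive networks separate two nodes almost as well as if every node had a unique identifier, provided the two walks barely overlap. The loss does not grow with depth (Theorem 4.2).
- **Two-sided bounds on every bounded-degree graph.** We bound the gap from above and below by the same random-walk quantity, for graph and for node classification (Theorems 4.3 and 4.4). Ego-graphs are not assumed to be independent.
- **Sharp thresholds on sparse random graphs.** We find the critical depth with its exact constant. For random regular graphs we do so for every value of the per-layer Lipschitz constant (Theorem 4.5).

The results concern the worst network in a class of unbounded width. They do not describe a particular training algorithm.

## 2. Related Work

**Generalization in GNNs.** Garg et al. (2020) and Liao et al. (2021) give norm-based bounds. Morris et al. (2023) relate the VC dimension of unconstrained networks to the number of Weisfeiler–Leman (WL) classes. Li et al. (2024, 2025) bound the margin gap through a more expressive combinatorial encoder. Rauchwerger et al. (2025) and Amran et al. (2026) obtain upper bounds for Lipschitz networks by covering entire spaces of graphs. Chen et al. (2026) analyse semi-supervised regression on one graph, and Baranwal (2026) studies the statistical value of depth on sparse graphs. We know of no earlier result that locates the depth at which Lipschitz GNNs stop generalizing.

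**Metrics and Oversmoothing.** The distance we use is the WL distance of Chen et al. (2022, 2023), who described it through Markov couplings and showed that message passing is Lipschitz for it. Related metrics are due to Chuang and Jegelka (2022) and Böker et al. (2023). Oono and Suzuki (2020) show that representations collapse exponentially fast under spectral-norm constraints.

**Random Walks in Random Scenery.** The same iterated transport distance appears in Vershik's theory of filtrations (Vershik, 1995). Heicklen and Hoffman (1998) proved that it does not degenerate for a walk on $\mathbb Z$ with random labels. Heicklen et al. (2000) and Vershik and Gorbulsky (2008) computed its entropy on lattices and nilpotent groups. Our Lemma B.3 proves non-degeneracy on arbitrary bounded-degree graphs, for a large alphabet. The induction over scales in Lemma B.5 is in the spirit of those works. The constant $\mathfrak h$ comes from Lyons et al. (1995), and it also governs mixing on sparse random graphs (Berestycki et al., 2018).

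## 3. Preliminaries

### 3.1 Graphs and the Entropy of Homomorphism

Graphs are finite and undirected, and may have loops and parallel edges. All degrees lie between $1$ and a constant $D\ge2$. The ball of radius $L$ around $v$ is $B_L(v)$. Logarithms are natural.

Each node has an *input* $\xi_v$ from a finite set $\Sigma$. It consists of the node feature and the counts $\hom(F,G^v)$ for the rooted, unlabelled patterns $F$ in a finite set $\mathcal F$. The WL colours are
$$c_0(v)=\xi_v,\qquad c_{l+1}(v)=\big(c_l(v),\{\!\!\{c_l(u):u\sim v\}\!\!\}\big).$$
The colour $c_L(v)$ carries the same information as the homomorphism counts from labelled $\mathcal F$-pattern trees of depth at most $L$ (Barceló et al., 2021). Its entropy is therefore the node-level *entropy of homomorphism* of Li et al. (2024).

### 3.2 Random Walks

Let $P$ be the transition matrix of the simple random walk $(X_t)$, and write $p_v^L=P^L(v,\cdot)$.

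**Definition 3.1 (Tail and Overlap).** For nodes $v,v'$ and $N\geq1$, let
$$t_L(v,N)=1-\max_{|A|\le N}p^L_v(A),\qquad \omega_L(v,v')=\sum_w\min\{p_v^L(w),p^L_{v'}(w)\}.$$

The tail $t_L(v,N)$ is the mass outside the $N$ likeliest endpoints. When $-\log p^L_v(X_L)$ is concentrated, the tail falls from $1$ to $0$ as $\log N$ passes the entropy of the walk. The overlap is one minus the total variation distance. It vanishes for nodes more than $2L$ apart.

### 3.3 Stable Networks

**Definition 3.2.** An $L$-layer *$\kappa$-stable network* computes
$$h_v^{(0)}=\iota(\xi_v)\in[0,1]^{w_0},\qquad h_v^{(l+1)}=f_l\Big(h_v^{(l)},\ \sum_uP(v,u)\,h_u^{(l)}\Big),$$
where the widths are arbitrary and each $f_l$ is $\kappa$-Lipschitz for the sup norm. For node classification, $h_v^{(L)}$ is a scalar score. For graph classification, the score is a 1-Lipschitz function of the average of the $h_v^{(L)}$.

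*Stable* means $1$-stable, and $\kappa=\infty$ means unconstrained. By rescaling the layers, the $\kappa$-stable scores are exactly $\kappa^L$ times the stable ones. Our lower bounds for finite $\kappa$ use only updates that ignore their first argument, as in a graph convolutional network.

### 3.4 The WL Distance

Let $\delta_0(v,v')=\mathbb 1[\xi_v\ne\xi_{v'}]$. Let $\delta_{l+1}(v,v')$ be the Wasserstein distance between $P(v,\cdot)$ and $P(v',\cdot)$ with ground cost $\delta_l$. Dynamic programming gives
$$\delta_L(v,v')=\min\Pr[\xi_{X_L}\ne\xi_{X'_L}].\tag{1}$$
The minimum is over *Markov couplings* of the walks from $v$ and $v'$, in which each step couples the two transition laws given the time and the current pair. The two nodes may lie in different graphs. For whole graphs, $\delta_L(G,G')$ is the Wasserstein distance between the uniform laws on their nodes, with ground cost $\delta_L$.

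## 4. Generalization Bounds through Random Walks

We first state the separation theorem. We then apply it to graph classification, node classification and sparse random graphs. All proofs are in the appendix.

**Analysis Setup.** Examples are either whole graphs, or nodes of a single graph drawn from a distribution $\nu$. The sample consists of $m$ independent examples $x_1,\dots,x_m$. For a labelling $y$ with values $\pm1$, let $R(f)=\Pr[y(x)f(x)\le0]$. Let $\hat R_\gamma(f)$ be the fraction of the sample with $y(x_i)f(x_i)\le\gamma$. We study the worst-case gap
$$\operatorname{gen}_\kappa=\sup_y\ \mathbb E\,\sup_f\big(R(f)-\hat R_\gamma(f)\big),$$
where $f$ ranges over $L$-layer $\kappa$-stable networks. In node classification, a random graph or random inputs are drawn once, before the sample, and the expectation includes them.

**Assumption 4.1 ($q$-diffuse inputs).** The inputs $\xi_v$ are independent, and each takes any given value with probability at most $1/q$.

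The inputs need not be identically distributed. For example, arbitrary fixed features with $\lceil\log_2q\rceil$ random bits appended satisfy the assumption.

### 4.1 Separation at Every Depth

**Theorem 4.2 (Separation).** *For every $D$ and $\eta>0$ there is $q$ with the following property. Suppose the inputs are $q$-diffuse and every component of the graph has at least $\sqrt L$ nodes. Then for all $v,v'$ and $N$,*
$$\Pr\big[\delta_L(v,v')<t_L(v,N)-\omega_L(v,v')-\eta\big]\le e^{-\eta^2N/2}.$$

The point is that $q$ depends neither on the graph nor on the depth. After many steps, both walks see nearly the same distribution of features, so an unrestricted coupling could match them. The theorem says that a Markov coupling cannot. A union bound over couplings is far too costly in general. We instead cut the walk into stages whenever its predicted endpoint law changes, and control the total cost of the stages by a martingale argument.

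### 4.2 Graph-level Generalization

Let the examples be copies of a connected $n$-node graph $G$, each with a fresh draw of independent inputs. Let $\bar t_L(N)$ be the average of $t_L(v,N)$ over the nodes.

**Theorem 4.3 (Graph Classification).** *Fix $D$ and $0<\eta<\gamma<1$. There are $q,C$, and $c>0$ depending also on $|\Sigma|$, such that the following hold as $n\to\infty$, uniformly over $G$ and $L\le n^2$.*

1. *If $\bar t_L(c\log n/\log\log n)\le\gamma-\eta$, then $\operatorname{gen}_1\le m^{-1/2}+o(1)$ for every $m$.*
2. *If $\bar t_L(C\log n)\ge\gamma+\eta$ and the inputs are $q$-diffuse, then $\operatorname{gen}_1=1-o(1)$ for every $m\le e^{cn}$.*

### 4.3 Node-level Generalization

**Theorem 4.4 (Node Classification).** *Fix $D$ and $0<\eta\le1/2$. There are $q,C$, and $c,m_0>0$ depending also on $|\Sigma|$, such that the following hold for every graph, all $\nu$, $L$ and $\gamma>0$, and all $m\ge m_0$.*

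1. *For arbitrary inputs,*
$$\operatorname{gen}_1\le\nu\Big\{v:\ t_L\Big(v,\frac{c\log m}{\log\log m}\Big)>(1-\eta)\gamma\Big\}+m^{-1/4}.$$
2. *Under the hypotheses of Theorem 4.2,*
$$\operatorname{gen}_1\ge\nu\big\{v:\ t_L(v,C\log m)>\gamma+2\eta\big\}-m\,\nu^{\otimes2}\{\omega_L>\eta\}-\frac1m .$$

The middle term in part 2 accounts for test nodes that lie near a training node. For uniform $\nu$ on $n$ nodes it is at most $m\max_v|B_{2L}(v)|/n$. When it is small, the two parts give
$$\operatorname{gen}_1\approx\nu\{v:\ t_L(v,\log m)>\gamma\},$$
up to an arbitrarily small change in $\gamma$ and a factor $O(\log\log m)$ in the argument $\log m$.

### 4.4 Extending to Sparse Random Graphs

On random graphs the structure itself supplies the randomness, so Assumption 4.1 can be dropped. Let each of $n$ nodes draw its input independently from a fixed law that is not a point mass. Suppose the input specifies a degree in $\{3,\dots,D\}$. Match the half-edges uniformly at random, leaving one out if their number is odd. This model includes featureless graphs with non-constant degrees, and regular graphs with one random bit per node.

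The local limit is a Galton–Watson tree $\mathcal T$ with root $\rho$. Its non-root nodes have mean offspring $\lambda=\mathbb E[\deg(\deg-1)]/\mathbb E[\deg]$. By Lyons et al. (1995), there is a constant $0<\mathfrak h<\log\lambda$ such that
$$-\tfrac1L\log p_\rho^L(X_L)\to\mathfrak h\quad\text{almost surely.}\tag{2}$$
For $d$-regular graphs, $\mathfrak h=\frac{d-2}d\log(d-1)$.

Let $\nu$ be uniform, and let $m\to\infty$ with $m\le n^{0.99}$. Take $L=(\beta+o(1))\log\log m$ with $\beta>0$ fixed. Call $\beta_\kappa$ the *threshold* if $\operatorname{gen}_\kappa\to0$ for $\beta<\beta_\kappa$ and $\operatorname{gen}_\kappa\to1$ for $\beta>\beta_\kappa$.

**Theorem 4.5 (Sharp Depth Thresholds).** *There is $\gamma_0>0$, depending only on the input law, such that for every fixed $0<\gamma<\gamma_0$,*
$$\beta_\infty=\frac1{\log\lambda},\qquad\beta_1=\frac1{\mathfrak h}.$$
*If all degrees equal $d$ and $1<\kappa<\infty$, then $\beta_\kappa=1/(a_\kappa\log(d-1))$. Here $a_\kappa$ is the largest $a\le1$ with*
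$$I(a):=D_{\rm KL}\Big(\mathrm{Ber}\big(\tfrac{1+a}2\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac{d-1}d\big)\Big)\le\log\kappa .$$

For $\kappa<1$ there is no threshold: scores vary by at most $\kappa^L$, so the gap tends to zero for every $\beta$. At the other end, $\kappa=d/(d-1)$ already gives the threshold of unconstrained networks.

## 5. Implications

We now return to the questions of Li et al. (2024) about the roles of homomorphism entropy, patterns and depth.

### 5.1 Implication for the Entropy of Homomorphism

The entropy of homomorphism describes unconstrained networks.

**Proposition 5.1.** *Suppose the inputs are $2D$-diffuse and determine the degrees. Then*
$$|B_L(v)|\log2\le\mathrm H(c_L(v))\le|B_L(v)|\log|\Sigma| .$$
*In node classification, for suitable constants $c,C$ and large $m$,*
$$\operatorname{gen}_\infty\le\nu\{|B_L(v)|>c\log m/\log\log m\}+m^{-1/4},$$
$$\operatorname{gen}_\infty\ge\nu\{|B_L(v)|\ge C\log m\}-m\,\nu^{\otimes2}\{\operatorname{dist}\le2L\}-1/m .$$
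*The upper bound on $\operatorname{gen}_\infty$ holds for arbitrary inputs.*

A bound that uses only which colours are distinct therefore becomes vacuous when the ball reaches about $\log m$ nodes. Stable networks keep generalizing beyond that depth, as Table 1 shows. The first two rows use the central and local limit theorems, by which the walk on $\mathbb Z^r$ spreads over $\Theta(L^{r/2})$ nodes.

| Graph | Unconstrained | Stable |
|---|---|---|
| Cycle | $(\log m)^{1+o(1)}$ | $(\log m)^{2+o(1)}$ |
| $r$-dimensional torus | $(\log m)^{1/r+o(1)}$ | $(\log m)^{2/r+o(1)}$ |
| Random $d$-regular | $\log_{d-1}\log m$ | $\frac d{d-2}\log_{d-1}\log m$ |
| Model of Section 4.4 | $(\log\log m)/\log\lambda$ | $(\log\log m)/\mathfrak h$ |

*Table 1. Asymptotic depth at which the node-level gap passes from 0 to 1, for uniform $\nu$ and $m\le n^{0.99}$. The first two rows assume sufficiently diffuse inputs and a fixed $\gamma<1$.*

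### 5.2 Implication of $\mathcal F$

The patterns enter our upper bounds only through $|\Sigma|$. Adding patterns cannot decrease the gap, because a network may ignore them. Hence **no fixed pattern set changes any entry of Table 1**. The same holds for subgraph counts. Once the inputs or degrees are random, the critical depth is set by the walk and the Lipschitz constant.

### 5.3 Implication of $L$

**Failure of learning.** Beyond the threshold, the obstacle is not specific to uniform convergence. Take $M$ nodes that are pairwise more than $2L$ apart, each with $t_L(v,6\eta^{-2}\log M)>2\gamma+\eta$. By Theorem 4.2, their pairwise $\delta_L$-distances exceed $2\gamma$ with probability at least $1-1/M$. By Lemma B.1, every labelling of them is then realized with margin $\gamma$. For uniformly random labels, no learner beats chance on these nodes by more than $o(1)$ from $o(M)$ samples.

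**Oversmoothing.** Under the hypotheses of Theorem 4.2, suppose every entry of $P^L$ is at most $\eta^3/(6\log n)$. Taking $N=6\eta^{-2}\log n$ shows that, with probability at least $1-1/n$,
$$\delta_L(v,v')\ge\|p^L_v-p_{v'}^L\|_{\rm TV}-2\eta\qquad\text{for all }v,v'.$$
Linear propagation of bounded i.i.d. features separates two nodes by only $O(\|p_v^L-p_{v'}^L\|_2)$ on average, which decays exponentially on an expander. Nonlinear stable networks can keep nodes apart until their walks have mixed.

## 6. Conclusion

The entropy of homomorphism determines when unconstrained GNNs start to memorize, and the entropy of the random walk determines when stable GNNs do. The second statement holds on every bounded-degree graph with diffuse inputs, and gives exact thresholds on sparse random graphs. Our results are asymptotic, the constants are not optimized, and we report no experiments. We do not know whether one random bit per node suffices, at small margins, on arbitrary graphs as it does on random ones.

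## Appendix A. Results from Earlier Work

Besides (2), Kantorovich duality and Cramér's theorem, we use the following.

**Bounded differences** (McDiarmid, 1989). Let $Z$ be a function of independent variables. Suppose changing the $i$-th variable changes $Z$ by at most $b_i$, and put $\sigma^2=\sum b_i^2$. Then $\mathbb Ee^{\theta(Z-\mathbb EZ)}\le e^{\theta^2\sigma^2/8}$. In particular, a deviation of $t$ in a given direction has probability at most $e^{-2t^2/\sigma^2}$.

**Maximal inequality** (Starr, 1966). For a reversible chain, $\|\sup_{s\ge0}|P^{2s}g|\|_2\le2\|g\|_2$ in $L^2$ of the reversible measure.

**Anti-concentration** (Rogozin, 1961). Fix $0<p<1$. A linear combination of $k$ independent Bernoulli($p$) variables with nonzero coefficients takes any given value with probability $O(k^{-1/2})$.

**Partition bound** (cf. Xu and Mannor, 2012). Suppose the examples outside a set of measure $\epsilon$ are divided into $K$ cells, and every score varies by at most $\gamma$ on each cell. Then the expected gap is at most
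$$\epsilon+\sqrt{K/m}.\tag{3}$$
To see this, split each cell by label. If one example in a part has $yf\le0$, then all of them have $yf\le\gamma$. So the gap is at most $\epsilon$ plus the total shortfall of the empirical masses of the $2K$ parts. By Cauchy–Schwarz, this shortfall has mean at most $\frac12\sqrt{2K/m}$.

## Appendix B. Missing Proofs

### B.1 Networks Attain the WL Distance

**Lemma B.1.** *On any finite set of examples, every function that is 1-Lipschitz for $\delta_L$ is the score of a stable network. Consequently, for an independent test example $x$,*
$$\operatorname{gen}_\kappa\ge\Pr\big[\min_i\delta_L(x,x_i)>\gamma\kappa^{-L}\big].\tag{4}$$

*Proof.* We show by induction that any finite list of node functions that are 1-Lipschitz for $\delta_l$ can be computed as $h^{(l)}$. For $l=0$ this holds after adding constants, which do not affect the next step.

For each pair $v,v'$, duality gives a function $\psi$ that is 1-Lipschitz for $\delta_l$ and satisfies $P\psi(v)-P\psi(v')=\delta_{l+1}(v,v')$. Let $h^{(l)}$ list these functions. Then
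$$\|Ph^{(l)}(v)-Ph^{(l)}(v')\|_\infty=\delta_{l+1}(v,v').$$
A function $g$ that is 1-Lipschitz for $\delta_{l+1}$ is now computed by the 1-Lipschitz update
$$b\mapsto\min_v\{g(v)+\|b-Ph^{(l)}(v)\|_\infty\}.$$
The graph readout is one more step of the same kind.

For (4), rescale to $\kappa=1$. Take $y\equiv1$ and $f(x)=\gamma'-\min_i\delta_L(x,x_i)$, with $\gamma'$ slightly above the rescaled margin. The empirical loss is zero, and every $x$ at distance at least $\gamma'$ from the sample is an error. The case $\kappa=\infty$ follows by letting $\kappa$ grow. ∎

### B.2 Proof of the Separation Theorem

In this subsection $C$ denotes constants that depend only on $D$, and $\|\cdot\|$ is the Euclidean norm. The first lemma is a standard heat-kernel estimate.

**Lemma B.2.** *If the component of $u$ has $n$ nodes, then $\|p_u^s\|^2\le C(s^{-1/2}+n^{-1})$.*

*Proof.* Put $g=p_u^s/\deg$ and $a_s=\sum_w\deg(w)g(w)^2$. Reversibility gives $p_u^{s+1}/\deg=Pg$. Hence
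$$a_s-a_{s+1}=\sum_z\deg(z)\operatorname{Var}_{P(z,\cdot)}(g)\ge\frac1D\sum_{\{w,w'\}}(g(w)-g(w'))^2,$$
where the last sum is over pairs with a common neighbour.

We have $\max g\ge a_s$, and at most $2/a_s$ nodes have $g\ge a_s/2$. Walks of even length from a maximizer reach at least $n/(D+1)$ nodes. So if $a_s>2(D+1)/n$, a chain of at most $2/a_s$ such pairs joins the maximizer to a node with $g<a_s/2$.

Cauchy–Schwarz along this chain gives $a_s-a_{s+1}\ge a_s^3/(8D)$, and so $a_{s+1}^{-2}\ge a_s^{-2}+1/(4D)$. Since $a_s$ is non-increasing and $\|p_u^s\|^2\le Da_s$, the claim follows. ∎

The next lemma is the core of the paper.

**Lemma B.3 (Matching Lemma).** *Let $G$ have $q$-diffuse inputs and components with at least $\sqrt L$ nodes. Let $G'$ be any graph with fixed inputs. For all $v\in G$, $v'\in G'$ and integers $s_0\ge1$,*
$$\mathbb E[1-\delta_L(v,v')]\le D^{s_0}/q+Cs_0^{-1/5}.$$

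*Proof.* Write $\mu_s=1-\delta_s$ for the best matching probability. Put
$$V_s(u)=\max_{u'\in G'}\mathbb E\mu_s(u,u'),\qquad V_s=\max_{u\in G}V_s(u).$$
At most $D^s$ nodes $w$ can be the endpoint $X_s$. Under any coupling, a match requires the input at $X'_s$ to equal $\xi_w$ for one of them. Thus $V_s\le D^s/q$. It suffices to prove that for $2\le s\le L$,
$$V_s\le V_{\lceil s/2\rceil}+Cs^{-1/4}\log^{3/2}s.\tag{5}$$
Indeed, we can then iterate (5) from $s=L$ until $s\le s_0$, and the errors sum to at most $Cs_0^{-1/5}$.

*Step 1: the cost of one stage.* Consider the walk from $u$ with $r$ steps remaining, and let $T\le r$ be a stopping time for it. Let $\mathcal E$ be the set of possible values of $(T,X_T)$. Suppose $\|p_w^{r-t}\|\le\sigma$ for every $(t,w)\in\mathcal E$. We claim that
$$V_r(u)\le\mathbb E\,V_{r-T}(X_T)+\sigma\sqrt{\log|\mathcal E|}.\tag{6}$$

Fix $u'$. Given the inputs, use an optimal coupling at each step, so that $\mu_{r-t}(X_t,X_t')$ is a martingale. Let $\pi$ be the resulting law of $(T,X_T,X_T')$. It depends on the inputs, but its first two coordinates have a fixed law. Moreover $\pi(t,w,w')\le p^t_{u'}(w')$, where the right side refers to the walk on $G'$.

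Put $Y(t,w,w')=\mu_{r-t}(w,w')-\mathbb E\mu_{r-t}(w,w')$. Optional stopping gives
$$\mu_r(u,u')\le\mathbb E\,V_{r-T}(X_T)+\sum\pi Y .$$
By (1), changing $\xi_z$ changes $\mu_{r-t}(w,w')$ by at most $p_w^{r-t}(z)$. Jensen's inequality and bounded differences therefore give, for $\theta>0$,
$$\exp\Big(\theta\,\mathbb E\sum\pi Y\Big)\le\sum_{(t,w)\in\mathcal E}\sum_{w'}p^t_{u'}(w')\,\mathbb Ee^{\theta Y(t,w,w')}\le|\mathcal E|\,e^{\theta^2\sigma^2/8}.$$
Optimizing over $\theta$ proves (6).

*Step 2: choosing the stages.* Start a walk with $s$ steps remaining and run it until time $t^*=\lfloor s/2\rfloor$. The predicted endpoint law
$$M_t=p_{X_t}^{\,s-t}$$
is a vector-valued martingale. By Lemma B.2, $\|M_t\|\le Cs^{-1/4}$ for $t\le t^*$.

Set $T_0=0$. While $T_i<t^*$, define $T_{i+1}$ as follows.

- If $\|M_{T_i}\|<s^{-2}$, the stage is *short*, and $T_{i+1}=T_i+1$.
- Otherwise $T_{i+1}$ is the first later time with $\|M_t-M_{T_i}\|\ge\frac12\|M_{T_i}\|$, or $t^*$ if that comes first.

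Fix the start of a stage and write $M=M_{T_i}$. One step multiplies each coordinate of $M_t$ by at most $D$. So every stage ends with norm at most $\frac32D\|M\|$.

A short stage has at most $D$ possible endings. In any other stage, each position $w$ visited before the end, with $r$ steps remaining, satisfies
$$\langle p_w^r,M\rangle\ge\tfrac12\|M\|^2\ge\tfrac12s^{-4}.$$
Reversibility bounds the column sums of $P^r$ by $D$, so $\sum_w\langle p^r_w,M\rangle\le D$. There are thus at most $2Ds^4$ such positions for each $r$, and at most $2D^2s^5$ possible endings.

Applying (6) to one stage after another gives
$$V_s(u)\le V_{\lceil s/2\rceil}+C\sqrt{\log s}\ \,\mathbb E\sum_{i:\,T_i<t^*}\|M_{T_i}\|.\tag{7}$$

*Step 3: summing over the stages.* Short stages contribute at most $1/s$ to the sum, and the last stage at most $Cs^{-1/4}$. Group the other stages by the power of two $a$ with $a\le\|M_{T_i}\|<2a$. There are $O(\log s)$ groups.

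For one group, take the convex function $\varphi(x)=\sqrt{a^2+\|x\|^2}$ and put
$$\Delta(x,y)=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\ge0.$$
The Hessian of $\varphi$ is at least $a^2/\varphi^3$ times the identity, and $a^2/\varphi^3\ge1/(20a)$ on the ball of radius $5a/2$. Also, $\Delta(x,\cdot)$ increases along rays from $x$. A stage in this group moves $M_t$ by at least $a/2$, so it has $\Delta(M_{T_i},M_{T_{i+1}})\ge a/160$.

On the other hand, the linear terms have mean zero by optional stopping. Summing over all stages,
$$\mathbb E\sum_i\Delta(M_{T_i},M_{T_{i+1}})=\mathbb E\varphi(M_{t^*})-\varphi(M_0)\le\mathbb E\|M_{t^*}\|\le Cs^{-1/4}.$$
Each group therefore contributes at most $Cs^{-1/4}$ to the expectation in (7). This proves (5). ∎

**Proof of Theorem 4.2.** Choose $s_0$ and then $q$ so that the bound in Lemma B.3 is at most $\eta/2$. Let
$$U=\{w:\ p^L_{v'}(w)<p_v^L(w)\le1/N\}.$$
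Fewer than $N$ nodes have $p_v^L(w)>1/N$, so
$$p_v^L(U)-p_{v'}^L(U)\ge t_L(v,N)-\omega_L(v,v').$$
Let $Z$ be the maximum, over Markov couplings, of the probability that $X_L\in U$, $X'_L\notin U$ and $\xi_{X_L}=\xi_{X'_L}$. By (1),
$$\delta_L(v,v')\ge p_v^L(U)-p^L_{v'}(U)-Z .$$

Condition on the inputs outside $U$. Let $G'$ be a copy of $G$ with these fixed inputs outside $U$ and a new symbol on $U$. In $G$, redraw the inputs outside $U$ independently. Then $Z$ is at most the best matching probability between $v\in G$ and $v'\in G'$. Lemma B.3 shows that the conditional mean of $Z$ is at most $\eta/2$.

Changing $\xi_w$ for $w\in U$ changes $Z$ by at most $p_v^L(w)$, and $\sum_{w\in U}p^L_v(w)^2\le1/N$. Bounded differences gives $\Pr[Z>\eta]\le e^{-\eta^2N/2}$. ∎

### B.3 Confining the Walk

For the upper bounds we pass from the endpoint of the walk to its whole trajectory. This use of the maximal inequality is modelled on Basu et al. (2017).

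**Lemma B.4.** *Fix $0<\theta\le1/2$. For every $N\ge2$, one can assign to each node of each graph a type, out of at most $e^{CN\log N}$ possible types, with the following properties.*

1. *If $v$ and $v'$ have the same type, every stable network satisfies $\|h_v^{(L)}-h_{v'}^{(L)}\|_\infty\le t_L(v,N)/(1-\theta)$.*
2. *For a fixed graph, the type of $v$ depends only on the inputs within distance $CN$ of $v$.*

*Here $C$ depends only on $D$, $\theta$ and $|\Sigma|$.*

*Proof.* Let $A$ attain the maximum in the definition of $t_L(v,N)$, and put
$$A^*=\{u:\ \sup_{s\ge0}P^s\mathbb 1_A(u)>\theta\}.$$
The maximal inequality, applied to $\mathbb 1_A$ and $P\mathbb 1_A$ with the degree measure, gives $|A^*|\le8DN/\theta^2$.

The process $1-P^{L-t}\mathbb 1_A(X_t)$ is a nonnegative martingale. It starts at $t_L(v,N)$ and is at least $1-\theta$ outside $A^*$. So the walk visits the complement of $A^*$ by time $L$ with probability at most $t_L(v,N)/(1-\theta)$.

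Let $A_v$ be the component of $v$ in the subgraph induced by $A^*\cup\{v\}$. The type of $v$ is the isomorphism class of this rooted graph, with each node marked by its input and its degree in the whole graph. The number of types and property 2 follow from $|A_v|=O(N)$ and the degree bound.

For property 1, let $u\mapsto u'$ be an isomorphism from $A_v$ to $A_{v'}$. Let $e_l(u)$ be the probability that the walk from $u$ leaves $A_v$ within $l$ steps, with $e_l=1$ outside $A_v$. We show by induction that $\|h_u^{(l)}-h_{u'}^{(l)}\|_\infty\le e_l(u)$ on $A_v$. This is clear for $l=0$.

Any two representations in the same layer are within distance $1$. Pair the neighbours of $u$ and $u'$ by the isomorphism where it is defined, and arbitrarily elsewhere. The two neighbour averages then differ by at most $\sum_wP(u,w)e_l(w)=e_{l+1}(u)$. The first arguments of the update differ by at most $e_l(u)\le e_{l+1}(u)$. Since the update is 1-Lipschitz, the induction is complete. ∎

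### B.4 The Bounds on Arbitrary Graphs

**Proof of Theorem 4.3.** *Part 1.* Apply Lemma B.4 with $\theta=\eta/2$ and $N=c\log n/\log\log n$. For small $c$ there are at most $n^{1/4}$ types. Nodes more than $2CN$ apart have independent types, so the frequency of each type has variance $n^{-1+o(1)}$. With probability $1-o(1)$, the vector of type frequencies is therefore within $\eta/8$ of its mean in $\ell_1$.

Take two examples with this property. All but an $\eta/8$ fraction of their nodes can be paired by type. Their scores thus differ by at most
$$\frac{\gamma-\eta}{1-\eta/2}+\frac\eta8\le\gamma .$$
Apply (3) with a single cell.

*Part 2.* Apply Theorem 4.2, with $\eta/4$ in place of $\eta$, to the disjoint union of two independent examples $G_1,G_2$. Overlaps between the two copies are zero. For large $C$, with probability at least $1-1/n$, all pairs $v\in G_1$, $v'\in G_2$ satisfy
$$\delta_L(v,v')\ge t_L(v,C\log n)-\eta/4 .$$
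Hence $\mathbb E\,\delta_L(G_1,G_2)\ge\gamma+\eta/2$ for large $n$.

Changing the input at one node $w$ changes this distance by at most $\frac1n\sum_vp_v^L(w)\le D/n$. Bounded differences gives
$$\Pr[\delta_L(G_1,G_2)\le\gamma]\le e^{-\eta^2n/(4D^2)} .$$
A union bound over the sample and (4) finish the proof. ∎

**Proof of Theorem 4.4.** *Part 1.* Apply Lemma B.4 with $\theta=\eta$ and $N=c\log m/\log\log m$. For small $c$ there are at most $\sqrt m$ types. Group the nodes with $t_L(v,N)\le(1-\eta)\gamma$ by type. Scores vary by at most $\gamma$ on each group, so (3) applies.

*Part 2.* Take $N=4\eta^{-2}\log m$. The sample and the test node $v$ are independent of the inputs. Except with probability $m\,\nu^{\otimes2}\{\omega_L>\eta\}$, every training node has overlap at most $\eta$ with $v$. Suppose this holds and $t_L(v,N)>\gamma+2\eta$. By Theorem 4.2, each training node is within $\delta_L$-distance $\gamma$ of $v$ with probability at most $m^{-2}$. Now apply (4). ∎

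**Proof of Proposition 5.1.** For a fixed graph, $c_L(v)$ is a function of the inputs in $B_L(v)$. This gives the upper bound on the entropy.

For the lower bound, fix a value of $c_L(v)$ and a breadth-first tree of $B_L(v)$. A node $u$ at depth $j\ge1$ has at most $D$ possible colours $c_{L-j}(u)$ given the colour $c_{L-j+1}$ of its parent, and its colour determines $\xi_u$. So at most $D^{|B_L(v)|}$ input assignments produce the given value. Its probability is therefore at most $2^{-|B_L(v)|}$.

Since the inputs determine the degrees, an unconstrained network can recover the multiset of neighbouring colours from the average of their one-hot codes. It can therefore compute any function of $c_L$. Suppose $|B_L(v)|\ge2\log_2m$ and this ball is disjoint from the balls of the training nodes. Then $c_L(v)$ occurs in the sample with probability at most $1/m$. For $y\equiv1$, the network with score $2\gamma$ on the sampled colours and $-1$ elsewhere gives the lower bound on the gap.

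For the upper bound, apply (3) to the isomorphism types of marked balls with at most $c\log m/\log\log m$ nodes. ∎

### B.5 Sparse Random Graphs

In $\mathcal T$, the root has the given input law and all other nodes have its degree-biased version. Put $b=D+1$.

**Lemma B.5.** *There is $\gamma_0>0$ such that the following holds for all large $L$, with $\ell=\lceil\sqrt L\rceil$. For every integer $K\ge1$ and every fixed node $v'$ of any graph,*
$$\Pr\big[\delta_L(\rho,v')<\gamma_0\,t_{L-\ell}(\rho,Kb^{2\ell+1})\big]\le e^{-K}.$$

*Proof.* Give an independent input to every node of the complete $D$-ary tree $\mathbb U$. Realize $\mathcal T$ inside $\mathbb U$ by keeping the first $\deg$ children of the root and the first $\deg-1$ children of every other kept node.

For $u\in\mathbb U$, the inputs within distance $j$ of $u$ either rule out $u\in\mathcal T$, or determine the $j$-neighbourhood that $u$ has whenever $u\in\mathcal T$. Call $u$ *$(j,\gamma)$-close* to $v'$ if the second case holds and $\delta_j(u,v')<\gamma$. Let $\pi(j,\gamma)$ be the supremum of the probability of this event over $u$ and $v'$.

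*Step 1: exact matches are rare.* We bound the probability that $\delta_j(u,v')=0$. Condition on all inputs except those of the descendants of $u$ at depth exactly $j$. For a kept descendant $w$ at depth $j-i$, consider the conditional probability that $\delta_i(w,w')=0$. Let $\alpha_i$ be its supremum over $w$, $w'$ and the conditioning.

Two children of $w$ must each be at $\delta_{i-1}$-distance zero from some neighbour of $w'$. These two events depend on disjoint sets of unconditioned inputs. Thus $\alpha_i\le(D\alpha_{i-1})^2$.

Also, $\delta_i(w,w')=0$ fixes the value of $\sum_zp_w^i(z)\mathbb 1[\xi_z=\sigma]$ for each $\sigma\in\Sigma$. For $\sigma$ in the support of the input law, this sum has at least $2^i$ independent non-constant terms. Anti-concentration gives $\alpha_i=O(2^{-i/2})$.

So $D^2\alpha_{i_0}\le1/2$ for a constant $i_0$, and repeated squaring gives $\alpha_j\le2^{-2^{j-i_0}}$. There are only finitely many $j$-neighbourhoods, so the positive values of $\delta_j$ are bounded away from zero. Hence for every large $j$ there is $\gamma_j>0$ with
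$$\pi(j,\gamma_j)\le e^{-j^3}.\tag{8}$$

*Step 2: from depth $\ell$ to depth $L$.* Suppose (8) holds for $j=\ell$, and fix $u$ and $v'$. Call $w\in\mathbb U$ *bad* if it is within distance $L-\ell$ of $u$ and is $(\ell,\gamma_\ell)$-close to some node in the support of $p_{v'}^{L-\ell}$.

If more than $Kb^{2\ell+1}$ nodes are bad, then $K$ of them are pairwise more than $2\ell$ apart. Such nodes are bad independently. For large $L$, a union bound shows that this has probability at most
$$\big(b^{2L+1}e^{-\ell^3}\big)^K\le e^{-K}.$$
Otherwise, provided $u$ is not ruled out, an optimal coupling gives
$$\delta_L(u,v')=\mathbb E\,\delta_\ell(X_{L-\ell},X'_{L-\ell})\ge\gamma_\ell\,t_{L-\ell}(u,Kb^{2\ell+1}).\tag{9}$$

*Step 3: the radii stay positive.* On a tree of minimum degree $3$, the walk moves away from its starting point with probability at least $2/3$ at each step. Hence $P^s(u,w)^2\le DP^{2s}(u,u)$ decays exponentially in $s$. With $K=L^3$, the tail in (9) is therefore at least $1-e^{-cL}$, for some $c>0$ and all large $L$. So (8) holds for $j=L$ with $\gamma_L=(1-e^{-cL})\gamma_\ell$.

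Fix a large $L_0$. Define $\gamma_j$ by Step 1 for $L_0\le j\le L_0^2$, and by this recursion for larger $j$. Since $\prod_{L\ge1}(1-e^{-cL})>0$, we get $\gamma_0:=\inf_{j\ge L_0}\gamma_j>0$. Step 2 with $u=\rho$ and general $K$ now proves the lemma. ∎

**Proof of Theorem 4.5.** *Reduction to the tree.* Explore the graph to depth $L$ from two uniform nodes. This reveals $k\le2D^{L+1}=(\log m)^{O(1)}$ nodes. The result is within total variation distance $O(k^2/n)=o(1/m)$ of two independent copies of $\mathcal T$ cut at depth $L$.

To check this, let $S$ be the total degree. Any $j$ disjoint pairs of half-edges are all matched with probability at least $S^{-j}$. By Jensen's inequality, each marked forest then has at least $1-O(k^2/n)$ times its probability under the tree law.

Write $\log m=e^{L/\beta+o(L)}$. Apply Lemma B.5 with $K=\lceil2\log m\rceil$ to the test node and each training node, and use (4). In the other direction, apply Theorem 4.4(1) with $\eta=1/2$ and margin $\gamma\kappa^{-L}$. For finite $\kappa$ we obtain
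$$\Pr\big[\gamma_0t_{L-\ell}(\rho,N_+)>\gamma\kappa^{-L}\big]-o(1)\ \le\ \operatorname{gen}_\kappa\ \le\ \Pr\big[t_L(\rho,N_-)>\tfrac12\gamma\kappa^{-L}\big]+o(1),\tag{10}$$
where $N_+$ and $N_-$ are both $e^{L/\beta+o(L)}$. The lower bound also holds for $\kappa=\infty$.

*The case $\kappa=1$.* By (2), both tails in (10) tend to $1$ in probability if $1/\beta<\mathfrak h$, and to $0$ if $1/\beta>\mathfrak h$. Since $\gamma<\gamma_0$, the threshold is $1/\mathfrak h$.

*The case $\kappa=\infty$.* Generation $j$ of $\mathcal T$ has $\lambda^{j+o(j)}$ nodes almost surely. If $1/\beta<\log\lambda$, then with high probability generation $L-\ell$ has more than $N_+$ nodes, so the tail on the left of (10) is positive. If $1/\beta>\log\lambda$, the upper bound of Proposition 5.1 tends to zero.

*Regular graphs with $1<\kappa<\infty$.* Put $a=1/(\beta\log(d-1))$, so that $N_\pm=(d-1)^{aL+o(L)}$. The distance $|X_t|$ from the root is a walk that steps up with probability $(d-1)/d$ and is reflected at $0$. It dominates the unreflected walk. It also exceeds by at most $2$ the largest sum of a final segment of that walk's steps. Cramér's theorem and the Chernoff bound therefore give
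$$\Pr[|X_L|\ge a'L]=e^{-I(a')L+o(L)}\qquad\text{for }\tfrac{d-2}d<a'<1,$$
and the same estimate holds for $X_{L-\ell}$.

Suppose $a<a_\kappa$. Choose $a'$ strictly between $\max\{a,\frac{d-2}d\}$ and $a_\kappa$. The endpoint is uniform on each sphere, and every sphere of radius at least $a'L$ has more than $2N_+$ nodes. So the tail on the left of (10) is at least $e^{-I(a')L-o(L)}$. Since $I(a')<\log\kappa$, the gap tends to $1$.

Suppose $a>a_\kappa$. If $a>1$, the tail on the right of (10) is zero. Otherwise choose $a'\in(a_\kappa,a)$. The ball of radius $a'L$ has fewer than $N_-$ nodes, so that tail is at most $e^{-I(a')L+o(L)}$. Since $I(a')>\log\kappa$, the gap tends to $0$. ∎
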